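# Low Regret Forces Intensity Recovery in Hawkes-Driven Market Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Market-making agents trained only on reward appear to learn the intensity of the Hawkes order flow they face. We prove that low regret requires this. We study a multi-asset model with inventory limits, separable inventory penalties, exponential fill probabilities and continuously revised quotes. The order flow is a stable Hawkes process with shifted completely monotone kernels, such as exponential mixtures or shifted power laws. We assume that an order initially excites its own side more than the opposite side, and that the quote range contains an explicit interval.

For every recurrent encoder of the order flow and every horizon $T$, we compare the regret of the best policy with the cumulative squared error of the best intensity probe. The regret is at most a constant times one plus the probe error. Conversely, the probe error, counted while the intensity is below any fixed level, is at most one plus the regret, up to a factor polylogarithmic in $T$. The constants do not depend on the encoder. For exponential mixtures the logarithm disappears, and we determine the regret of a bank of exponential filters as a function of its decay rates, up to constants.

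**Keywords:** market making, Hawkes process, representation learning, recurrent policies, probing

## 1 Introduction

A market maker earns the spread by posting bid and ask quotes, and carries the risk of the resulting inventory [2, 7]. The value of that inventory depends on the orders still to come. Order flow is clustered and has long memory, and it is commonly modeled by a Hawkes process with a slowly decaying kernel [8]. The market maker must therefore decide what to remember about past orders.

Acero, Plank and Zhang [1] let the reward make this decision. Their Hawkes-Structured Network (HSN) passes the order flow through exponential filters whose parameters are trained jointly with the quoting policy. They prove that an accurate kernel approximation gives small regret. They also observe empirically that the intensity can be read from the trained features, although it never enters the objective. They leave open how such task-oriented learning is related to statistical recovery of the Hawkes process.

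One might expect the relation to be weak. A controller needs only what affects its decisions [6]. The optimal quotes are finitely many clipped averages of future order flow, whereas a power-law Hawkes process has an infinite-dimensional state. The effects of higher buy and higher sell intensities on the quotes can also cancel.

**Our work.** Under assumptions (H1)–(H3) of Section 3.1, we show that quoting and predicting place nearly the same demands on a recurrent memory.

- Theorem 1 compares regret with probe error in both directions, uniformly over all recurrent encoders. The direction from regret to recovery counts errors only below a fixed intensity level, and it loses a polylogarithmic factor.
- Corollary 1 shows that regret is sublinear in the horizon exactly when the unrestricted probe error is. It also gives an oracle inequality for reward maximization as an estimator of the intensity. Proposition 1 shows that recovery can fail without the self-excitation assumption.
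- Theorem 2 treats HSN filters when the true kernels are exponential mixtures. Regret, linear-probe error and kernel approximation error are then all governed by one explicit polynomial in the learned decay rates.

## 2 Related Work

**Markovian approximation of Hawkes control problems.** Jusselin [10], Khabou and Talbi [11], Bielecki, Mastrolia and Yan [3], and Acero, Plank and Zhang [1] show that a good exponential approximation of the kernel gives a good value or policy. These results run from model accuracy to performance, for one family of features. We know of no earlier converse in this setting. Two of our ingredients come from the Poisson model: the eigenvector formula for long-run quotes [7], and the fact that misspecification has a second-order cost [4].

**What a competent agent must represent.** Approximate information states give general conditions under which good prediction suffices for good control [14]. In the other direction, Richens et al. [13], Nayebi [12], and Goyal and Yadav [5] extract predictive models from agents that perform well on a rich family of diagnostic goals. Like [12], we compare pairs of histories that share a memory state. Here there is only one objective, and it was not designed to elicit anything. The role of the diagnostic goals is played by bursts that the order flow produces by itself.

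## 3 Main Theoretical Results

### 3.1 Hawkes-driven market making

There are $m$ assets. Market orders have types $c\in\mathcal C=\{1,\dots,m\}\times\{+,-\}$, where $(l,+)$ is a buy and $(l,-)$ a sell in asset $l$. Their counts $M=(M^c)$ form a Hawkes process with intensity vector
$$\lambda_t=\mu+\int_{[0,t)}g(t-s)\,dM_s ,\qquad g=(g^{cd})_{c,d\in\mathcal C}.$$
The midprices are $S^l_t=S^l_0+\sigma W^l_t+\epsilon(M_t^{l,+}-M_t^{l,-})$, where $\epsilon\ge0$ and $W$ is a Brownian motion independent of $M$.

The market maker quotes $S^l_{t-}\pm\delta_t^{l,\pm}$, with predictable spreads $\delta^c_t\in[\underline\delta,\bar\delta]$. An order of type $c$ fills one unit with probability $e^{-\nu\delta^c_t}$, where $\nu>0$. A side is closed when a fill would take the inventory $Q^l$ out of $\{-\bar q,\dots,\bar q\}$, where $\bar q\ge1$. Starting from zero cash and inventory, the objective is
$$J_T=\mathbb E\Big[\mathrm{Cash}_T+\sum_l Q^l_T(S^l_T-\kappa Q_T^l)-\gamma\sum_l\int_0^T(Q^l_t)^2dt\Big],\qquad \kappa,\gamma\ge0 .$$
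Let $J_T^*$ be its supremum over all predictable spreads. We make three assumptions.

**(H1)** Every $\mu^c$ is positive, and $\int_0^\infty g$ has spectral radius below one. Moreover $g^{cd}(t)=\int_0^\infty e^{-\beta t}\vartheta^{cd}(d\beta)$, where $\vartheta^{cd}\ge0$ and $\int e^{\beta\tau_0}\vartheta^{cd}(d\beta)<\infty$ for some $\tau_0>0$.

**(H2)** For each asset $l$, writing $\pm$ for $(l,\pm)$, we have $g^{++}(0)>g^{-+}(0)$ and $g^{--}(0)>g^{+-}(0)$.

**(H3)** $0<\underline\delta<\epsilon+(1-\log2)/\nu$ and $\bar\delta>\epsilon+(1+\log 2)/\nu$.

**Example 1.** The exponential, shifted power-law and cross-asset kernels in the experiments of [1] satisfy (H1) and (H2). With their values $\nu=10$ and $\epsilon=0$, (H3) holds as soon as the quote range contains $[0.030,0.170]$. Their range is $[0.005,0.30]$. We keep the inventory limit used in those experiments. Unlike [1], we allow quotes to change between orders.

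Throughout, $|\cdot|$ is the $\ell^1$ norm. The letter $C$ denotes a positive constant that depends only on the model parameters, and $C_n$ may also depend on $n$. Neither depends on $T$ or on the encoder.

### 3.2 Regret and probe error of recurrent encoders

**Definition 1.** A *recurrent encoder* consists of a standard Borel space $\mathcal Z$, an initial point, a jointly measurable semiflow $(\varphi_s)_{s\ge0}$, and measurable maps $z\mapsto z\oplus c$ for $c\in\mathcal C$. Its state $Z_t$ follows $\varphi$ between orders. An order of type $c$ at time $t$ changes it from $Z_t$ to $Z_{t+}=Z_t\oplus c$.

This covers exponential filters, recurrent networks and state-space models fed by the order flow, and buffers of recent orders. The state may contain a clock. We impose no dimension bound, continuity or stability. One encoder is the *predictive state*
$$X_t(u)=\mu+\int_{[0,t)}g(t+u-s)\,dM_s,\qquad u\ge0 .$$
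It determines the conditional law of all future orders, and $X_t(0)=\lambda_t$.

A *head* is a measurable map $\pi$ that sets $\delta_t=\pi(Z_t,Q_{t-})$. A *probe* is a measurable map $f:\mathcal Z\to\mathbb R^{\mathcal C}$. Define
$$\operatorname{Reg}_T(Z)=\inf_\pi\big(J_T^*-J_T(\pi)\big),\qquad 
\mathcal E_{T,n}(Z)=\inf_f\mathbb E\int_0^T\|\lambda_t-f(Z_t)\|_2^2\,\mathbf 1_{\{|\lambda_t|\le n\}}\,dt ,$$
and write $\mathcal E_T=\mathcal E_{T,\infty}$.

**Theorem 1.** *Assume (H1)–(H3). For each finite $n\ge1$ there is $b_n\ge0$ such that, for every $T\ge1$ and every recurrent encoder $Z$,*

*(i)* $\ \operatorname{Reg}_T(Z)\le C\big(1+\mathcal E_T(Z)\big)$;

*(ii)* $\ \displaystyle \mathcal E_{T,n}(Z)\le C_n\big(1+\operatorname{Reg}_T(Z)\big)\log^{b_n}\!\Big(e+\frac{T}{1+\operatorname{Reg}_T(Z)}\Big).$

*If all kernels are finite mixtures of exponentials, one can take $b_n=0$. Part (ii) also holds when the probe's target $\lambda_t$ is replaced by $X_t(u)$ for a fixed $u\ge0$, with $C_n$ depending on $u$.*

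**Corollary 1.** *Assume (H1)–(H3).*

*(i) For any family of encoders $Z^T$, we have $\operatorname{Reg}_T(Z^T)=o(T)$ if and only if $\mathcal E_T(Z^T)=o(T)$.*

*(ii) Let $\mathfrak A$ be any class of encoders. Suppose that $\hat Z$, with some head, earns within $\xi\ge0$ of the best reward available from $\mathfrak A$ with arbitrary heads. Then*
$$\mathcal E_{T,n}(\hat Z)\le C_n\log^{b_n}(e+T)\Big(1+\xi+\inf_{Z\in\mathfrak A}\mathcal E_T(Z)\Big).$$

The strict inequalities in (H2) cannot be relaxed to weak ones.

**Proposition 1.** *Assume (H1) and (H3). Let $m=1$, $\gamma=0$ and $\mu^+=\mu^-$, and let the four kernels be equal and nonzero. Then the constant encoder has $\operatorname{Reg}_T\le C$. Yet $\mathcal E_{T,n}\ge T/C$ for some $n$ and all $T\ge2$.*

All proofs are in Section 5.

### 3.3 Why one reward is enough

Suppose that two histories lead to the same memory state. The agent then treats them alike under every continuation, so low regret requires their optimal quotes to stay close under those continuations.

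One possible continuation is a burst of orders in a single asset. During a burst, the inventory mixes much faster than the intensity changes. The optimal quotes then depend mainly on the ratio of buy to sell intensity, and they are unclipped when that ratio is near one. A burst therefore tests one linear combination of the two intensity differences. A burst with another ratio tests a second combination, and together they determine both differences.

Bursts are rare, so the main difficulty is to use bursts whose size does not grow with the desired accuracy. A burst of fixed size reveals the difference only up to a small multiple of its later values. We remove this error by a contraction argument over the whole future.

## 4 Consequences for Hawkes-Structured Networks

Let the kernels be finite mixtures of exponentials. Let $\mathcal B^d$ be the set of decay rates that occur in the kernels $g^{cd}$, $c\in\mathcal C$. Fix $p\ge1$ and a compact interval in $(0,\infty)$. For each type $d$, choose distinct rates $\beta^d_1,\dots,\beta^d_p$ in that interval. Let $Z^\beta$ consist of a clock and the HSN features of [1], without truncation of the history:
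$$\int_{[0,t)}e^{-\beta^d_j(t-s)}dM^d_s,\qquad d\in\mathcal C,\ j\le p .$$
Let $\mathcal E_T^{\rm lin}$ be defined like $\mathcal E_T$, but with affine probes only. Put
$$\mathcal K(\beta)=\sum_{c,d}\operatorname{dist}^2_{L^2(0,\infty)}\big(g^{cd},\ \operatorname{span}\{e^{-\beta^d_jt}:j\le p\}\big).$$

**Theorem 2.** *In this setting, under (H1)–(H3), and uniformly in $\beta$ and $T\ge2$,*
$$1+\operatorname{Reg}_T(Z^\beta)\asymp1+\mathcal E_T(Z^\beta)\asymp1+\mathcal E^{\rm lin}_T(Z^\beta)\asymp1+T\mathcal K(\beta),$$
$$\mathcal K(\beta)\asymp\sum_d\sum_{\beta^*\in\mathcal B^d}\prod_{j=1}^p(\beta^d_j-\beta^*)^2 .$$
*The implied constants depend on the model, on $p$ and on the interval.*

Thus regret stays bounded in $T$ exactly when the filters contain every true decay rate, and otherwise it grows linearly. Each true rate lies within $O\big(((1+\operatorname{Reg}_T)/T)^{1/(2p)}\big)$ of a learned one. Filter amplitudes are not identified, since the head can absorb them. This agrees with the finding in [1] that the trained features predict the intensity much better once the amplitudes are refitted.

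## 5 Proofs

Unless we sum over assets, we fix an asset $l$. We write $\pm$ for $(l,\pm)$, and $x^l=x^++x^-$ for a vector $x$. Let $K_t$ count the orders of asset $l$ in $(0,t]$, and let $\underline\mu=\min_c\mu^c$.

### 5.1 Marginal values and the upper bound

Define
$$H(y)=\max_{\delta\in[\underline\delta,\bar\delta]}e^{-\nu\delta}(\delta-\epsilon-y),\qquad G(\delta,y)=H(y)-e^{-\nu\delta}(\delta-\epsilon-y).$$
The maximizer $\delta^*(y)$ is the projection of $y+\epsilon+1/\nu$ onto $[\underline\delta,\bar\delta]$. By (H3), there is $y_0>\nu^{-1}\log2$ such that the projection is inactive for $|y|\le y_0$. We have
$$G(\delta^*(y'),y)\le\nu(y-y')^2,\qquad G(\delta,y)+G(\delta,y')\ge (y-y')^2/C , \tag{1}$$
the first for all $y,y'$ and the second for $|y|,|y'|\le y_0$. For the first, adding $G(\delta^*(y),y')\ge0$ gives $(e^{-\nu\delta^*(y')}-e^{-\nu\delta^*(y)})(y-y')$. For the second, use $G(\delta,y)=\nu^{-1}e^{-\nu\delta^*(y)}(1-(1+s)e^{-s})\ge s^2/C$, where $s=\nu(\delta-\delta^*(y))$.

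Let $I=\{-\bar q+1,\dots,\bar q\}$. For a function $v$ of the inventory, put $\Delta(j)=v(j)-v(j-1)$ for $j\in I$. The one-order Bellman operators are
$$\mathcal T^+v(q)=v(q)+\epsilon q+H(\Delta(q)),\qquad \mathcal T^-v(q)=v(q)-\epsilon q+H(-\Delta(q+1)).$$
Here and below, an $H$-term with an index outside $I$ is omitted. On increments these operators act by
$$\Phi^+\Delta(j)=\Delta(j)+\epsilon+H(\Delta(j))-H(\Delta(j-1)),$$
$$\Phi^-\Delta(j)=\Delta(j)-\epsilon+H(-\Delta(j+1))-H(-\Delta(j)).$$
For orders of other assets, $\mathcal T^c$ and $\Phi^c$ are the identity.

Let $\zeta=\min(e^{-\nu\bar\delta},1-e^{-\nu\underline\delta})>0$. The difference quotients of $-H$ lie in $[\zeta,1-\zeta]$. Hence $\Phi^c\Delta-\Phi^c\Delta'=P(\Delta-\Delta')$ for a *transfer matrix* $P$. For $c=\pm$, column $j$ of $P$ describes a particle at $j$. It steps to $j\pm1$ with a probability in $[\zeta,1-\zeta]$, stays otherwise, and dies on leaving $I$. For other types, $P$ is the identity.

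Among $4\bar q$ transfer matrices of asset $l$, at least $2\bar q$ have the same sign. A particle that moves at exactly those steps dies, and this has probability at least $\zeta^{4\bar q}$. So there is $\theta\in(0,1)$ such that every product with $K$ factors from asset $l$ satisfies
$$\|P_1\cdots P_i\|_{\ell^1\to\ell^1}\le C\theta^{K}. \tag{2}$$

A *system* is a space with maps $\varphi$ and $\oplus$ as in Definition 1, together with a measurable rate function $\Lambda\ge\mu$. Under $\mathbb P_z$, the state starts at $z$ and orders have intensity $\Lambda(Z_t)$. We use only systems with bounded $\Lambda$ and the *Hawkes system*. The states of the Hawkes system are the finite sums $x=\mu+\sum_i g^{\cdot c_i}(a_i+\cdot)$ with $a_i\ge0$, and
$$\varphi_sx=x(s+\cdot),\qquad x\oplus c=x+g^{\cdot c},\qquad\Lambda(x)=x(0).$$
In either case,
$$\tfrac{d}{dt}\mathbb E\,\theta^{K_t}=-(1-\theta)\,\mathbb E[\Lambda^l(Z_t)\theta^{K_t}],\qquad\text{so}\qquad \int_0^\infty\mathbb E\,\theta^{K_t}dt\le C. \tag{3}$$

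**Lemma 1.** *Every such system has a measurable map $\Delta$ into $\mathbb R^I$ with $|\Delta|\le C$, where $C$ does not depend on the system, such that*
$$\Delta(\varphi_tz)-\Delta(z)=\int_0^t\Big[\gamma\omega-\sum_c\Lambda^c(\varphi_sz)A^c(\varphi_sz)\Big]ds. \tag{4}$$
*Here $\omega(j)=2j-1$ and $A^c(z)=\Phi^c\Delta(z\oplus c)-\Delta(z)$.*

*Proof.* Let $\tau_i$ and $c_i$ be the order times and types. Set $\Delta_0=0$ and
$$\Delta_{i+1}(z)=\mathbb E_z[-\gamma\tau_1\omega+\Phi^{c_1}\Delta_i(Z_{\tau_1+})].$$
Then $(\Delta_{i+1}-\Delta_i)(z)=\mathbb E_z[P_1\cdots P_i\,\Delta_1(Z_{\tau_i+})]$ for transfer matrices of types $c_1,\dots,c_i$. Also $|\Delta_1(z)|\le C\,\mathbb E_z[\tau_1+K_{\tau_1}]$. By (2) and (3),
$$\sum_i|\Delta_{i+1}-\Delta_i|(z)\le C\,\mathbb E_z\int_0^\infty\theta^{K_{t-}}(dt+dK_t)\le C .$$
The limit $\Delta$ is a fixed point of the recursion. Put $F(t)=\exp(-\int_0^t|\Lambda(\varphi_sz)|ds)$. The fixed-point equation at $\varphi_tz$ reads
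$$F(t)\Delta(\varphi_tz)=\int_t^\infty F(s)\Big[-\gamma\omega+\sum_c\Lambda^c(\varphi_sz)\Phi^c\Delta(\varphi_sz\oplus c)\Big]ds .$$
Differentiating gives (4). ∎

Consider the Hawkes system and an inventory vector $q$. Put
$$G^{+}(\delta,x,q)=G\big(\delta,\Delta(x\oplus+)(q^l)\big),\qquad G^{-}(\delta,x,q)=G\big(\delta,-\Delta(x\oplus-)(q^l+1)\big),$$
with value zero on a closed side. Doing this for each asset defines $G^c$ for all $c$.

**Lemma 2.** *For every policy,*
$$\Big|J_T^*-J_T-\mathbb E\sum_c\int_0^TG^c(\delta_t^c,X_t,Q_{t-})\,dM^c_t\Big|\le C .$$

*Proof.* Let $v(x,q)=\sum_{j\le q}\Delta(x)(j)$. An order of type $\pm$ changes the marked-to-market wealth by $\pm\epsilon Q^l_{t-}$, plus $\delta-\epsilon$ if it is filled. Add $v(X_{t+},Q^l_t)$ to the wealth from asset $l$, net of the running penalty. At inventory $q$ the sum has drift
$$\partial_sv(\varphi_sX_t,q)|_{s=0}+\sum_c\lambda^c_t\big[\mathcal T^cv(X_t\oplus c,\cdot)(q)-v(X_t,q)\big]-\gamma q^2-\lambda^+_tG^+-\lambda^-_tG^- .$$
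By (4), the first three terms together have zero increments in $q$. Their sum therefore depends only on the order flow, which no policy affects. The function $v$ and the terminal penalty are bounded. Finally, $G^c\ge0$, and the greedy quotes $\delta^*$ make every $G^c$ vanish. Summing over assets proves the claim. ∎

Now drive two systems by the same orders, with the law given by the first. Mark the second system by primes, and put
$$D_t=\Delta(Z_{t+})-\Delta'(Z'_{t+}),\qquad e_t=\Lambda(Z_t)-\Lambda'(Z_t').$$
At an order of type $c$, let $P_t$ be a transfer matrix with $\Phi^c\Delta(Z_{t+})-\Phi^c\Delta'(Z'_{t+})=P_tD_t$. Let $\Pi_t$ be the product of these matrices over $(0,t]$, earliest on the left. Write $A'$ for the matrix with columns $A'^c$.

**Lemma 3.** *The process $\Pi_tD_t+\int_0^t\Pi_sA'(Z'_s)e_s\,ds$ is a martingale.*

*Proof.* Between orders, (4) gives $\dot D=-\sum_c\Lambda^c(A^c-A'^c)-A'e$. At an order of type $c$, $\Pi D$ jumps by $\Pi_{t-}(A^c-A'^c)$. So the process equals $D_0$ plus integrals of bounded predictable processes against the compensated order counts. ∎

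**Proof of Theorem 1(i).** Given a probe, clip its coordinates to $[\mu^c,\bar\Lambda]$ and use the result as a rate function $\Lambda'$ on $\mathcal Z$. The greedy quotes of this system form a head. Take the Hawkes system as the first system. By (1), the gap $G^c$ at an order $\tau\le T$ of asset $l$ is at most $\nu|D_\tau|^2$. Apply Lemma 3 from time $\tau$, followed by (2), (3) and the Cauchy–Schwarz inequality:
$$|D_\tau|^2\le C\,\mathbb E\Big[\theta^{K_T-K_\tau}+\int_\tau^T\theta^{K_s-K_\tau}|e_s|^2ds\ \Big|\ \mathcal F_\tau\Big].$$
Over the orders of asset $l$, we have $\sum_{\tau\le s}\theta^{K_s-K_\tau}\le1/(1-\theta)$. Lemma 2 therefore bounds the regret by $C(1+\mathbb E\int_0^T|e_s|^2ds)$. Clipping from below does not increase the error. Let $\bar\Lambda\to\infty$ and optimize over probes. ∎

### 5.2 Quotes during a burst

From now on, both systems are the Hawkes system, started at states $x$ and $x'$. The intensity difference $e_t=e(t)=x(t)-x'(t)$ is then deterministic.

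Each nonzero $g^{cd}$ is log-convex on $[-\tau_0,\infty)$. So $g^{cd}(a-\tau_0)$ and $|\dot g^{cd}(a)|$ are at most $Cg^{cd}(a)$ for $a\ge0$. Every state is therefore nonincreasing, is holomorphic on $\{\operatorname{Re}u>-\tau_0\}$, and satisfies
$$|\dot x^c(t)|\le Cx^c(t)\quad(t\ge0),\qquad |x(u)|\le C|x(0)|\quad(\operatorname{Re}u>-\tau_0). \tag{5}$$

The resolvent $R=\sum_{i\ge1}g^{*i}$ is bounded and integrable. Under $\mathbb P_x$,
$$\lambda_t=x(t)+(R*x)(t)+\int_{[0,t)}R(t-s)(dM_s-\lambda_sds).$$
The martingale isometry gives
$$\|\lambda_t\|_{L^2}\le C|x(0)|,\qquad\|\lambda_t-x(0)\|_{L^2}\le C(1+|x(0)|t). \tag{6}$$

Since $\lambda_t\ge x(t)$, (3) and (5) give constants $c_0,\rho>0$ with
$$\|\theta^{K_t}\|_{L^4}\le(\mathbb E\,\theta^{K_t})^{1/4}\le\exp\big(-c_0\,x^l(0)\min(t,1)-2\rho t\big). \tag{7}$$
Letting $t\to\infty$ in Lemma 3 yields
$$D_0=\mathbb E_x\int_0^\infty\Pi_sA(X'_s)e(s)\,ds. \tag{8}$$
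Hence $|\Delta(x)-\Delta(x')|\le C\|x-x'\|_\infty/x^l(0)$, and the same bound holds for $A$. In particular, for $Y\in\{\Delta,A\}$ and almost every $s$,
$$|Y(x\oplus c)-Y(x)|\le\frac{C}{x^l(0)},\qquad |\partial_sY(\varphi_sx)|\le C\frac{|x(s)|}{x^l(s)}. \tag{9}$$

The next lemma compares $\Delta$ with the balanced Poisson solution of [7].

**Lemma 4.** *Every state satisfies $|A^c(x)|\le C/x^l(0)$ for $c\ne\pm$, and*
$$|x^+(0)A^+(x)+x^-(0)A^-(x)|\le C\frac{|x(0)|}{x^l(0)},$$
$$\max_j|\Delta(x)(j)|\le\frac{\log 2}{\nu}+C_1\Big(\Big|\frac{x^+(0)}{x^l(0)}-\frac12\Big|+\frac{|x(0)|}{x^l(0)^2}\Big),$$
*where $C_1$ depends only on the model.*

*Proof.* By (9), $A^c(x)=\Phi^c\Delta(x)-\Delta(x)+O(1/x^l(0))$. This gives the first claim. The second follows by differentiating (4) at $t=0$ and using (9).

Put $\bar\Phi=(\Phi^++\Phi^-)/2$. By the second claim, $|\bar\Phi\Delta(x)-\Delta(x)|$ is at most $C$ times the bracket in the third. Let
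$$u_q=\cos\frac{\pi q}{2\bar q+2},\qquad v_*(q)=\nu^{-1}\log u_q\quad(|q|\le\bar q).$$
We have $u_{\pm(\bar q+1)}=0$ and $u_{q-1}+u_{q+1}=2u_1u_q$. So the increments $\Delta_*$ of $v_*$ are at most $\nu^{-1}\log2$ in absolute value, and the corresponding quotes are unclipped. Therefore
$$(\mathcal T^+v_*+\mathcal T^-v_*-2v_*)(q)=\nu^{-1}e^{-1-\nu\epsilon}(u_{q-1}+u_{q+1})/u_q .$$
This is constant in $q$, so $\bar\Phi\Delta_*=\Delta_*$. By (2), $\bar\Phi^i$ is $C\theta^i$-Lipschitz. Telescoping gives $|\Delta-\Delta_*|\le C|\bar\Phi\Delta-\Delta|$ for every vector $\Delta$, which proves the third claim. ∎

Call $x$ *responsive* for asset $l$ if $\max_j|\Delta(x)(j)|\le y_0$. Fix $\eta_0\in(0,1/8]$ with $4C_1\eta_0\le y_0-\nu^{-1}\log2$. The letter $r$ will take the two values $\frac12$ and $\frac12+\eta_0$.

By (H2), the vectors $(g^{++},g^{-+})(0)$ and $(g^{+-},g^{--})(0)$ lie strictly on opposite sides of the diagonal. After decreasing $\eta_0$, we can therefore choose, for each $l$ and $r$, numbers $a_\pm\ge0$ such that the vector
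$$\mathbf d=a_+g^{\cdot+}(0)+a_-g^{\cdot-}(0)\quad\text{has}\quad(\mathbf d^+,\mathbf d^-)=(r,1-r).$$
Call $x$ an *$(l,r,\eta,k)$-burst* if $|x(0)-k\mathbf d|\le\eta k$. Given $k$, define
$$w(t)=\int_0^\infty e^{-ks}e(t+s)\,ds,\qquad\text{so that}\qquad e=kw-\dot w .$$

**Lemma 5.** *Let $\eta\le\eta_0$, let $k$ be sufficiently large in terms of $\eta$, and let $x,x'$ be $(l,r,\eta,k)$-bursts. Let $\tau$ be the first order of asset $l$, and let $\mathcal G=\{\tau\le k^{-1/2},\ |M_{\tau-}|\le k^{2/3}\}$. Then $x$ and $x'$ are responsive, and on $\mathcal G$ so are $X_{\tau+}$ and $X'_{\tau+}$. Moreover,*
$$|(1-r)w^+(0)-rw^-(0)|\le C\big(|D_0|+\mathbb E_x[\mathbf 1_{\mathcal G}|D_\tau|]\big)+C\eta|w(0)|+\int_0^\infty\chi(s)|w(s)|\,ds, \tag{10}$$
*where $\chi\ge0$ depends only on $\eta$ and $k$, and $\int_0^\infty\chi(s)e^{\rho s}ds\le C\eta$.*

*Proof.* On $\mathcal G$, the intensities move by $O(k^{2/3})$ up to and including the order at $\tau$. For large $k$, the bracket in Lemma 4 is thus at most $4\eta_0$ at all four states. So they are responsive.

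Put $V_s=\Pi_sA(X'_{s+})$ and $\varsigma(s)=\exp(-\frac12c_0k\min(s,1)-2\rho s)$. By (7), $\|\theta^{K_s}\|_{L^4}\le\varsigma(s)$. Note also that $|\lambda'_s|\le|\lambda_s|+Ck$. Applying (8) at times $0$ and $\tau$ gives
$$D_0-\mathbb E[\mathbf 1_{\mathcal G}\Pi_\tau D_\tau]=\mathbb E\int_0^\tau V_se(s)\,ds+\mathbb E\Big[\mathbf 1_{\mathcal G^c}\int_\tau^\infty V_se(s)\,ds\Big]=:I_1+I_2 .$$

*The term $I_1$.* Substitute $e=kw-\dot w$ and integrate by parts. The boundary term at $\tau$ has mean $\mathbb E[V_{\tau-}w(\tau)]=\mathbb E\int_0^\tau\lambda^l_sV_sw(s)ds$. Hence
$$I_1=A(x')w(0)+\mathbb E\int_0^\tau(k-\lambda^l_s)V_sw(s)\,ds+\mathbb E\int_{(0,\tau)}dV_s\,w(s).$$
Before $\tau$, $\Pi$ is the identity, so (9) gives $|dV_s|\le C(|\lambda'_s|ds+|dM_s|)/x'^l(s)$. We also have $k/x'^l(s)\le C(1+ks)$, by (5) for $s\le1$ and by $x'\ge\mu$ for $s>1$. Using $\mathbf 1_{\{s<\tau\}}\le\theta^{K_s}$, (6) and the Cauchy–Schwarz inequality, we get
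$$|I_1-A(x')w(0)|\le C\int_0^\infty\varsigma(s)(\eta k+1+ks)|w(s)|\,ds .$$

*The term $I_2$.* By (2) and (9), $|V_s|\le C\theta^{K_s}$ and $|dV_s|\le C\theta^{K_{s-}}(|\lambda'_s|ds+|dM_s|)$. Integration by parts gives
$$\Big|\int_\tau^\infty V_se(s)\,ds\Big|\le C\int_{[\tau,\infty)}\theta^{K_{s-}}|w(s)|\big((k+|\lambda_s|)ds+|dM_s|\big).$$
The indicator of $\{s\wedge\tau>k^{-1/2}\text{ or }|M_{(s\wedge\tau)-}|>k^{2/3}\}$ is predictable. It lies between $\mathbf 1_{\mathcal G^c}\mathbf 1_{\{s\ge\tau\}}$ and $\mathbf 1_{\mathcal G^c}$, so we may use it to compensate $dM$. Furthermore,
$$\mathbb P(\mathcal G^c)\le\varsigma(k^{-1/2})+k^{-2/3}\,\mathbb E|M_{k^{-1/2}}|\le Ck^{-1/6}.$$
Hölder's inequality with exponents $4,4,2$ now gives $|I_2|\le Ck^{23/24}\int_0^\infty\varsigma(s)|w(s)|ds$.

*The main term.* Let $\alpha^c$ be the sum of the coordinates of $A^c(x')$. By telescoping and responsiveness,
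$$\alpha^+=2\bar q\epsilon+H(\Delta(x')(\bar q))+O(1/k)\ge1/C .$$
Lemma 4 gives $r\alpha^++(1-r)\alpha^-=O(\eta+1/k)$, and $\alpha^c=O(1/k)$ for other types. For $k\ge1/\eta$, the left side of (10) is therefore at most $C|A(x')w(0)|+C\eta|w(0)|$.

This proves (10) with $\chi(s)=C\varsigma(s)(\eta k+ks+k^{23/24})$. Finally, $\int\chi(s)e^{\rho s}ds\le C(\eta+k^{-1/24})\le C\eta$ for large $k$. ∎

### 5.3 Two histories with the same memory

Let $L_t$ be the density of $\mathbb P_{x'}$ with respect to $\mathbb P_x$ on the orders up to time $t$. For an order at time $\tau$, let $\ell_\tau$ be the least $\ell$ such that the $\ell$ orders immediately preceding it include at least $2\bar q$ of each type. Set $\ell_\tau=\infty$ if there is no such $\ell$. Define
$$\mathcal D(x,x')=\mathbb E_x\sum_\tau e^{-2\rho\tau}(1\wedge L_\tau)\,\zeta^{\ell_\tau}\,|D_\tau|^2\,\mathbf 1\{X_{\tau+},X'_{\tau+}\text{ responsive}\}.$$
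The sum runs over all orders. In each term, $D_\tau$ and responsiveness refer to the asset of that order. For an interval $E$, write $\|w\|_E^2=\int_Ee^{-2\rho t}|w(t)|^2dt$.

**Lemma 6.** *For each $n\ge1$ there are $k$, $b$ and $h_n\in(0,\frac12]$ such that, whenever $|x(0)|,|x'(0)|\le n$ and $0<h\le h_n$,*
$$\|w\|^2_{[h,\infty)}\le C_nh^{-b}\,\mathcal D(x,x').$$

*Proof.* We take $\eta$ to be a small multiple of $1/n$, specified in Step 3. We then take $k$ large and $h_n$ small.

*Step 1: a horizon on which the two laws overlap.* Let $t_1\in(1,\infty]$ be the first time $t$ at which $\int_1^t|e|^2=1$. Monotonicity and (5) give $\|e\|_\infty\le2n$, $\|\dot e\|_{L^1}\le2n$ and $\|\dot e\|_\infty\le Cn$. Hence $\|w\|_\infty\le2n/k$, and for large $k$,
$$\|kw-e\|_{L^2}=\|\dot w\|_{L^2}\le\|\dot e\|_{L^2}/k\le\tfrac12 .$$
If $t_1<\infty$, it follows that $\|w\|_{[1,t_1]}\ge e^{-\rho t_1}/(2k)$, while $\|w\|_{[t_1,\infty)}\le Cne^{-\rho t_1}/k$. In all cases,
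$$\|w\|_{[h,\infty)}\le Cn\,\|w\|_{[h,t_1]}. \tag{11}$$

For finite $s\le t_1$,
$$\mathbb E_x[-\log L_s]=\mathbb E_x\int_0^s\sum_c\Big(\lambda^c\log\frac{\lambda^c}{\lambda'^c}-\lambda^c+\lambda'^c\Big)dt\le\frac1{\underline\mu}\int_0^s|e|^2\le\frac{4n^2+1}{\underline\mu}.$$
Also $\mathbb E_x(\log L_s)_+\le1$. By Markov's inequality and (6), there is $n'$, depending on $n$ but not on $k$, such that
$$\mathbb P_x\big(L_{s-}\ge1/n',\ |\lambda_s|\le n'\big)\ge\tfrac12\qquad(s\le t_1). \tag{12}$$

*Step 2: producing a burst.* Fix $l$ and $r$. Consider the word made of $\lfloor a_+k\rfloor$ buys and $\lfloor a_-k\rfloor$ sells of asset $l$, followed by $2\bar q$ orders of each type. Let $b$ be the largest length of these words over $l$ and $r$.

For $t\in[h,t_1)$, let $E_t$ be the predictable event that the event in (12) occurs at $s=t-h$ and that the orders in $[t-h,t)$ spell this word. Along the word, all intensities lie between $\underline\mu$ and $C_n$. Hence $\mathbb P_x(E_t)\ge h^b/C_n$.

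Suppose that $E_t$ occurs and that a buy of asset $l$ arrives at $t$. Both $X_{t+}(0)$ and $X'_{t+}(0)$ are then within $n'+2n+C(1+kh)$ of $k\mathbf d$. For large $k$ and small $h_n$, both states are bursts. Their difference is $e(t+\cdot)$. With the constant from (10), define the deterministic function
$$\psi_{l,r}(t)=\Big(|(1-r)w^+(t)-rw^-(t)|-C\eta|w(t)|-\int_0^\infty\chi(s)|w(t+s)|ds\Big)_+ .$$
Lemma 5, applied from time $t$, gives
$$\psi_{l,r}(t)^2\le C\big(|D_t|^2+\mathbb E[\mathbf 1_{\mathcal G}|D_\tau|^2\mid\mathcal F_t]\big), \tag{13}$$
where $\tau$ is now the next order of asset $l$.

The order at $t$, and on $\mathcal G$ the order at $\tau$, both enter $\mathcal D$ with weight at least $e^{-2\rho t}/C_n$. Indeed, the states are responsive, and at most $C_n$ orders and two units of time have passed since $t-h$. This bounds $\ell$ from above. It also bounds $L$ from below, because each order multiplies $L$ by at least $\underline\mu/(\underline\mu+2n)$, and $\log L$ decreases at rate at most $2n$ between orders.

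Integrate (13) against $e^{-2\rho t}\mathbf 1_{E_t}dM^{l,+}_t$ over $[h,t_1)$ and take expectations. Each order appears at most once as $t$ and at most once as $\tau$. Since $\lambda^{l,+}\ge\underline\mu$,
$$\|\psi_{l,r}\|^2_{[h,t_1]}\le C_nh^{-b}\,\mathcal D(x,x'). \tag{14}$$

*Step 3: contraction.* The two vectors $(1-r,-r)$ are linearly independent. Summing over $r$ and over assets gives
$$|w(t)|\le C\sum_{l,r}\psi_{l,r}(t)+C\eta|w(t)|+C\int_0^\infty\chi(s)|w(t+s)|\,ds .$$
We have $\|w(\cdot+s)\|_{[h,t_1]}\le e^{\rho s}\|w\|_{[h,\infty)}$. Minkowski's inequality and (11) yield
$$\|w\|_{[h,t_1]}\le C\sum_{l,r}\|\psi_{l,r}\|_{[h,t_1]}+C\eta n\,\|w\|_{[h,t_1]} .$$
Here $C$ does not depend on $n$, $\eta$ or $k$. Choose $\eta\le\eta_0$ with $C\eta n\le\frac12$. Then (11) and (14) finish the proof. ∎

**Proof of Theorem 1(ii).** Fix $u\ge0$. The target $\lambda_t$ corresponds to $u=0$.

*Step 1: from $w$ to the value $e(u)$.* Let $|x(0)|,|x'(0)|\le n$, and put $a=\min(1,\tau_0/4)$. By (5), $w$ is holomorphic and bounded by $C_n$ on $\{\operatorname{Re}z>-\tau_0\}$. Its Taylor polynomial $w_N$ at $u$, of degree $N\ge1$, is therefore within $C_n2^{-N}$ of $w$ on $[u,u+a]$.

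By Markov's polynomial inequality, each coordinate $\mathsf p$ of $w_N$ satisfies $\max|\dot{\mathsf p}|\le2N^2a^{-1}\max|\mathsf p|$ on that interval. So $|\mathsf p|$ is at least half its maximum on a subinterval of length $a/(4N^2)$. With $h=\min(h_n,a/8)/N^2$, this gives $\max|\mathsf p|^2\le CN^2\int_{u+h}^{u+a}\mathsf p^2$. Since $e(u)=kw_N(u)-\dot w_N(u)$, Lemma 6 gives
$$|x(u)-x'(u)|^2\le C_nN^{2b+6}\big(\mathcal D(x,x')+4^{-N}\big). \tag{15}$$
For finite mixtures, $w$ lies in a fixed finite-dimensional space of exponential sums. Lemma 6 with $h=h_n$ then gives $|x(u)-x'(u)|^2\le C_n\mathcal D(x,x')$ directly.

*Step 2: from $\mathcal D$ to regret.* Fix a head $\pi$. Let $U(z,x,c)=\sum_qG^c(\pi^c(z,q),x,q)$, where $q$ ranges over all inventory vectors. This function is bounded. Starting the encoder at $z$, put
$$\Psi(z,x)=\mathbb E_x\sum_\tau e^{-2\rho\tau}\zeta^{\ell_\tau}U(Z_\tau,X_\tau,c_\tau),$$
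where $c_\tau$ is the type of the order at $\tau$.

Given $z$ and the subsequent orders, $Z_\tau$ is the same whether the initial Hawkes state is $x$ or $x'$. This is where recurrence is used. When $X_{\tau+}$ and $X'_{\tau+}$ are responsive, (1) gives
$$|D_\tau|^2\le C\big(U(Z_\tau,X_\tau,c_\tau)+U(Z_\tau,X'_\tau,c_\tau)\big).$$
Bound $1\wedge L_\tau$ by $1$ for the first term and by $L_\tau$ for the second. For every $z$ we obtain
$$\mathcal D(x,x')\le C\big(\Psi(z,x)+\Psi(z,x')\big). \tag{16}$$

Now run $\pi$ in the original market. Conditionally on the whole order flow, $\mathbb P(Q_{\tau-}=q)\ge\zeta^{\ell_\tau}$ for every $q$. To see this, fill just those of the last $\ell_\tau$ orders that are needed to reach $q$, and no others. Each prescribed outcome has conditional probability at least $\zeta$. Writing $U_\tau=U(Z_\tau,X_\tau,c_\tau)$, Lemma 2 gives
$$\mathbb E\sum_{\tau\le T}\zeta^{\ell_\tau}U_\tau\le J_T^*-J_T(\pi)+C .$$
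Counting only the orders after a time $t$ can only increase $\ell_\tau$. By the Markov property, Fubini's theorem and (6),
$$\int_0^T\mathbb E\,\Psi(Z_t,X_t)\,dt\le\frac1{2\rho}\,\mathbb E\sum_\tau e^{-2\rho(\tau-T)_+}\zeta^{\ell_\tau}U_\tau\le C\big(1+J_T^*-J_T(\pi)\big). \tag{17}$$

*Step 3: averaging over pairs.* Consider the measure
$$\mathfrak m(dz,dx)=\int_0^T\mathbb P(Z_t\in dz,\ X_t\in dx,\ |\lambda_t|\le n)\,dt,$$
whose mass is at most $T$. The best probe is the conditional mean of $x(u)$ given $z$. Its error is
$$\tfrac12\iiint\|x(u)-x'(u)\|_2^2\ \mathfrak m(dx\mid z)\,\mathfrak m(dx'\mid z)\,\mathfrak m(dz).$$
Apply (15), (16) and (17), and take the infimum over heads. The error is at most
$$C_nN^{2b+6}\big(1+\operatorname{Reg}_T(Z)+T4^{-N}\big).$$
Choosing $N=\lceil\log(e+T/(1+\operatorname{Reg}_T(Z)))\rceil$ proves the claim with $b_n=2b+6$. For finite mixtures, the direct bound in Step 1 gives $b_n=0$. ∎

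### 5.4 Proofs of the remaining results

**Proof of Corollary 1.** The optimal probe for $\mathcal E_{T,n}$ can be taken with $|f|\le n$. Hence
$$\mathcal E_T\le\mathcal E_{T,n}+4T\sup_t\mathbb E\big[|\lambda_t|^2\mathbf 1_{\{|\lambda_t|>n\}}\big].$$
By the cluster representation [9], $|\lambda_t|$ is stochastically increasing in $t$. It is bounded in $L^2$ by (6), so the supremum tends to zero as $n\to\infty$. Part (i) follows from Theorem 1 by letting $T\to\infty$ and then $n\to\infty$.

For part (ii), Theorem 1(i) gives $\operatorname{Reg}_T(\hat Z)\le\xi+C(1+\inf_{\mathfrak A}\mathcal E_T)$. Now apply Theorem 1(ii). ∎

**Proof of Proposition 1.** Every state has $x^+=x^-$, so the constant $\Delta_*$ from the proof of Lemma 4 solves (4). The proof of Lemma 2 applies to this solution. Its greedy quotes depend only on the inventory, so the constant encoder has bounded regret.

By (6), there is $n_0$ with $\mathbb P(|\lambda_{t-1}|\le n_0)\ge\frac12$ for all $t\ge1$. Given any such past, zero orders and one order in $[t-1,t)$ each have probability at least $1/C$. The two resulting intensities are bounded, and they differ by at least $g^{++}(1)>0$. So, for a suitable $n$, a constant probe has mean squared error at least $1/C$ at each $t\ge1$. ∎

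**Proof of Theorem 2.** In this proof, constants may also depend on $p$ and on the interval.

Fix $c$ and $d$, and let $s_{cd}$ be the distance in the definition of $\mathcal K$. Let $\phi_1,\dots,\phi_p$ be an orthonormal basis of the span. If $s_{cd}>0$, write the residual of $g^{cd}$ as $s_{cd}\phi_{p+1}$.

These unit vectors solve a linear differential equation of order $p+|\mathcal B^d|$ with constant coefficients. Its characteristic roots lie in a fixed compact subset of $(-\infty,0)$. The squared $L^2$ norm of a solution is a positive definite quadratic form in its initial data, and this form is continuous in the roots. So the initial data are uniformly bounded. It follows that $\|\phi_j\|_{L^1}\le C$. It also follows that every sequence of such families has a subsequence that converges, in $L^2(0,\infty)$ and in $C^1[0,1]$, to an orthonormal family of analytic functions.

*Upper bound.* Use the affine probe obtained by replacing each kernel with its projection. By (6),
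$$\mathbb E\Big(\int_{[0,t)}\phi_{p+1}(t-s)\,dM^d_s\Big)^2\le C\big(\|\phi_{p+1}\|_{L^2}^2+\|\phi_{p+1}\|_{L^1}^2\big)\le C .$$
Hence $\mathcal E_T\le\mathcal E_T^{\rm lin}\le CT\mathcal K(\beta)$.

*Lower bound.* Let $t\ge1$, and condition on a past up to $t-1$ with $|\lambda_{t-1}|\le n_0$. Consider the event that $[t-1,t)$ contains exactly $p+1$ orders, all of type $d$. On this event, their ages $a_1<\dots<a_{p+1}$ have sub-probability density at least $1/C$, and $|\lambda_t|\le n$ for a fixed $n$.

Put $y_j(a)=\sum_i\phi_j(a_i)$. The state $Z^\beta_t$ is a function of $y_1,\dots,y_p$, and so is $\lambda^c_t-s_{cd}y_{p+1}$. Therefore
$$\mathcal E_{T,n}\ge\frac{T s_{cd}^2}{C}\ \inf_f\int\big(y_{p+1}-f(y_1,\dots,y_p)\big)^2da .$$

We claim that the infimum is bounded away from zero. If not, take a sequence of families along which it tends to zero, and pass to a limit family. The derivatives of the limit functions are linearly independent on $(0,1)$, because a combination that is constant there is constant everywhere and lies in $L^2$. So $\det(\dot\phi_j(a_i))\ne0$ at some interior point.

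By the inverse function theorem, all late maps $a\mapsto y$ in the sequence are diffeomorphisms from a fixed neighborhood of that point onto sets containing a fixed cube. Their Jacobians are bounded. Change variables and integrate in $y_{p+1}$ first. This bounds the infimum below along the sequence, a contradiction.

Thus $\mathcal E_{T,n}\ge T\mathcal K(\beta)/C$. Together with the upper bound and Theorem 1 with $b_n=0$, this proves the first display of the theorem.

*The product formula.* The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space of the right half-plane, and sends $e^{-\beta t}$ to the reproducing kernel at $\beta$. The orthogonal complement of the span becomes the space of multiples of $B(z)=\prod_j(z-\beta^d_j)/(z+\beta^d_j)$. At real points, that space has reproducing kernel $B(z)B(z')/(z+z')$. For $g^{cd}(t)=\sum_{z\in\mathcal B^d}\alpha_ze^{-zt}$, this gives
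$$s_{cd}^2=\sum_{z,z'\in\mathcal B^d}\frac{\alpha_z\alpha_{z'}B(z)B(z')}{z+z'}\asymp\sum_{z\in\mathcal B^d}\alpha_z^2B(z)^2 ,$$
since the fixed matrix $(1/(z+z'))$ is positive definite. Each $z\in\mathcal B^d$ has $\alpha_z>0$ for some $c$. Summing over $c$ and $d$ finishes the proof. ∎

## 6 Conclusion

Under (H1)–(H3), a recurrent memory supports sublinear regret exactly when it supports sublinear intensity prediction error. Below any fixed intensity level, regret controls prediction error linearly, up to logarithms and an additive constant. For exponential mixtures, low regret also identifies the decay rates. This answers the question raised in [1] for the model of Section 3.1.

The results concern what a successful agent must encode, and do not show that a training algorithm finds such an agent. The constants in Theorem 1(ii) come from rare bursts and are too large to be numerically useful at short horizons. We do not know whether the logarithm or the intensity cutoff can be removed in general. Quotes held fixed between orders, kernels singular at zero, correlated inventory risk and hidden regimes are not covered.

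## References

[1] F. Acero, P. Plank and Y. Zhang. Reinforcement learning with Hawkes-structured networks for market making. arXiv:2610.16524, 2026.

[2] M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. *Quantitative Finance* 8, 2008.

[3] T. R. Bielecki, T. Mastrolia and H. Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.

[4] J. Cao, D. Šiška, L. Szpruch and T. Treetanthiploet. Logarithmic regret in the ergodic Avellaneda–Stoikov market making model. arXiv:2409.02025, 2024.

[5] K. Goyal and S. Yadav. From goal competence to predictive world models in POMDPs. arXiv:2612.45693.

[6] C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

[7] O. Guéant, C.-A. Lehalle and J. Fernandez-Tapia. Dealing with the inventory risk: a solution to the market making problem. *Mathematics and Financial Economics* 7, 2013.

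[8] S. J. Hardiman, N. Bercot and J.-P. Bouchaud. Critical reflexivity in financial markets: a Hawkes process analysis. *European Physical Journal B* 86, 2013.

[9] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability* 11, 1974.

[10] P. Jusselin. Optimal market making with persistent order flow. *SIAM Journal on Financial Mathematics* 12, 2021.

[11] M. Khabou and M. Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.

[12] A. Nayebi. What capable agents must know: selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.

[13] J. Richens, D. Abel, A. Bellot and T. Everitt. General agents contain world models. arXiv:2506.01622, 2025.

[14] J. Subramanian, A. Sinha, R. Seraj and A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *Journal of Machine Learning Research* 23, 2022.
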